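# Corruption-Resilience and Byzantine-Resilience Do Not Compose: A Square-Root Speedup Law for Cooperative Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When $V$ agents cooperate on a stochastic bandit, their individual regret can shrink by a factor of order $V$. This speedup is known to survive budgeted reward corruption, and also to survive a fraction $\alpha$ of Byzantine agents. We show that it does not survive both attacks together. If a corruption budget $C$ may cost each agent at most $C/s$, then the regret on instances with small gaps is $\Omega\big(\frac{1+\alpha^2s}{V}\sum_k\frac{\ln T}{\Delta_k}\big)$, even when no attack occurs. We give an algorithm that attains this trade-off up to a factor $O(\ln(2/\alpha))$. For constant $\alpha<1/3$, the optimal speedup is therefore $\Theta(\sqrt V)$. We also determine the minimax regret for $T\ge K^2$ up to logarithms, with and without knowledge of $C$. For known $C$ it contains a term $(\alpha^2KCT/V)^{1/3}$, which can polynomially exceed the sum of the regrets under the separate attacks.

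## 1 Introduction

In a cooperative multi-armed bandit, $V$ agents face the same $K$ arms for $T$ rounds and exchange what they observe. Two threats to such a system have been studied at length. A *corrupting adversary* alters rewards within a total budget $C$. *Byzantine agents*, at most a fraction $\alpha$ of the team, send arbitrary messages.

Let $H=\sum_{\Delta_k>0}1/\Delta_k$, where $\Delta_k$ is the gap of arm $k$. A lone agent can achieve regret $O(C+H\ln T)$ (Zimmert and Seldin 2021). Hu, Wang and Chen (2025) recently handled both threats with one algorithm, DeMABAR. On the complete graph, its leading terms are $(C+H\ln^2T)/V$ under corruption and $H\ln^2T/V$ under Byzantine agents. Each guarantee assumes that the other attack is absent, although an attacker who controls some agents may well tamper with the others too. This raises a question:

*Does the linear speedup survive when both attacks happen in the same run?*

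It does not, for the following reason. Byzantine agents can cancel, at no cost, the evidence of all agents that have sampled an arm fewer than about $\alpha^2/\Delta_k^2$ times. The agents that sample more are visible in the history, so the budget can be aimed at them alone. To dilute the budget by a factor $s$, the team needs about $s$ such agents for every arm, each time the elapsed time doubles.

| Attack | Source | Individual regret |
|---|---|---|
| Corruption only | Hu and Chen (2025); DeMABAR | $(C+H\ln^2T)/V$ |
| Byzantine only | DeMABAR | $H\ln^2T/V$ |
| Both | Theorems 1 and 2 | $C/s+(s/V)H\ln T$, an optimal trade-off |
| Both, balanced | Corollary 1 | $(C+H\ln T)/\sqrt V$, an optimal speedup |

*Table 1: Leading terms on the complete graph, for constant $\alpha$.*

Our contributions are the following.

- We prove that attack-free regret must be traded against the cost of corruption. In particular, any algorithm that keeps the term $O(C/V)$ has attack-free regret $\Omega(\alpha^2H\ln T)$ on instances with small gaps, however large the team is.
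- We give an algorithm that attains the trade-off, with a single factor $\ln T$ and without knowing $C$ or $T$.
- For $T\ge K^2$, we show that the minimax individual regret with known $C$ is
$$\tilde\Theta\Big(1+\sqrt{KT/V}+\alpha\sqrt T+C/V+(\alpha^2KCT/V)^{1/3}\Big).$$
We also determine the price of not knowing $C$.

## 2 Related Work

**Adversarial corruptions.** The model is due to Lykouris, Mirrokni and Paes Leme (2018). We borrow two principles from BARBAR (Gupta, Koren and Talwar 2019): sample at unpredictable times, and never discard an arm permanently. Ghaffari et al. (2024) and Hu and Chen (2025) use fixed epoch lengths, as we do, and obtain the term $C/V$. Shi (2026) studies how the sharing protocol can amplify corruption. These works have no Byzantine agents.

**Byzantine agents.** Vial, Shakkottai and Srikant (2022) block malicious neighbors. Zhu et al. (2023) and DeMABAR use trimmed means, which we also use. For linear bandits, Mitra et al. (2022) identify the cost $\alpha\sqrt T$ and prove that it is unavoidable. DeMABAR is the closest work, as it treats both threats. We know of no earlier lower bound on their interaction.

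**Estimation and agreement.** Hiding a distribution inside a contaminated mixture is a standard argument (Chen, Gao and Ren 2018). It gives the bias $\alpha/\sqrt n$ for batches of size $n$ (Qiao and Valiant 2018; Yin et al. 2018). When the batches are given in advance, bounded perturbations of the good ones only add to the error (Chen et al. 2022). Our lower bound stops the mixture separately for each agent and lets the budget take over from there. Random committees, and their weakness against adaptive attackers, are familiar in distributed computing (King and Saia 2011; Augustine et al. 2023).

## 3 Preliminaries

### 3.1 Problem Setup

**Agents and arms.** The $V$ agents communicate synchronously over the complete graph. There are $K\ge2$ arms. Rewards are independent, lie in $[0,1]$, and have means $\mu_k$. Let $k^*$ be an optimal arm and $\Delta_k=\mu_{k^*}-\mu_k$. Let $\Delta$ be the smallest positive gap.

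**Simultaneous attacks.** A parameter $\alpha\in(0,1/3)$ is known. Before the game, the adversary fixes a set $B$ of at most $\alpha V$ Byzantine agents. The other agents are *normal*. Round $t$ proceeds as follows.

1. A fresh public random string is shown to everyone, including the adversary.
2. The environment draws a reward vector $r_{i,t}$ for each agent.
3. Knowing these vectors and the history, the adversary replaces each by $\tilde r_{i,t}\in[0,1]^K$.
4. Each normal agent, using fresh private randomness, pulls an arm $k_{i,t}$ and observes $\tilde r_{i,t}(k_{i,t})$.
5. Messages are exchanged. A Byzantine agent may send different messages to different recipients.

An attack has *budget* $C$ if $\sum_{i\notin B}\sum_t\|\tilde r_{i,t}-r_{i,t}\|_\infty\le C$ always. A run is *attack-free* if $B=\emptyset$ and $C=0$. The regret of agent $i$ is $R_i(T)=\mathbb E\sum_{t\le T}\Delta_{k_{i,t}}$.

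Apart from the public strings, this model combines the two settings of Hu, Wang and Chen (2025). Our algorithms use the strings only to draw committees.

### 3.2 Notation

Put $\kappa=\alpha\ln(2/\alpha)<1$. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides powers of $\ln(KVT/\alpha)$. The term $O_*(1)$ may depend on $K,V,\alpha,\Delta$, but not on $T$, $C$ or the attack.

An instance is *regular* if its optimal arm is unique and all gaps are at most $\alpha$. An algorithm, which may know $T$, is *$s$-resilient* if for each regular instance there is a constant $b$ such that
$$R_i(T)\le C/s+b\sqrt T$$
for all $T$ and $C$, all attacks with budget $C$, and all normal agents $i$.

## 4 Algorithms and Lower Bounds

Proofs are deferred to the Appendix.

### 4.1 Polls

Both algorithms estimate means by polling. A *poll* of arm $k$ has an accuracy $\varepsilon\le1$, a confidence $L\ge1$, a committee size $q$ with $\min\{V,48L/\alpha\}\le q\le V$, and a window of $W\ge n$ rounds, where
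$$n=\frac{7200}{\varepsilon^2}\Big(\kappa(\alpha+\varepsilon)+\frac Lq\Big).\tag{1}$$

The public string at the start of the window selects a uniformly random committee of $q$ agents. In each round, each member pulls $k$ with probability $n/W$. At the end it reports the total reward from these pulls, divided by $n$. The output is the mean of the reports after the $f=\lfloor5\alpha q/4\rfloor$ largest and $f$ smallest are deleted. Missing reports count as zero.

An agent can serve several polls at once if their rates $n/W$ sum to at most one. It then selects at most one of them in each round, with these probabilities.

Let $C'$ be the corruption spent in the window. Lemma 1 shows that, with probability at least $1-5e^{-L}$,
$$|\text{output}-\mu_k|\le\varepsilon+\frac{6C'}{qW}\tag{2}$$
for all possible Byzantine reports. Otherwise we say that the poll *fails*.

### 4.2 Logarithmic Regret

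Algorithm 1 maintains a leading arm $\hat k$, which an agent pulls whenever it is not pulling for a poll. The leader is audited by cheap tests, and the tests become more reliable only when they raise suspicion.

Polls run in *slots* of $2W$ rounds. The first half of a slot is the window, and the second half is used to agree on the reports. For this we use the theorem of Pease, Shostak and Lamport (1980). If fewer than $V/3$ agents are Byzantine, then within $V$ rounds all normal agents can obtain the same list of reports, with the correct entry for every normal agent. Thus all normal agents share one state.

**Algorithm 1 (Audited Leader).** The input is $s\in[\min\{V,1/\alpha\},V]$. Start with any leader. Epoch $m=m_0,m_0+1,\dots$ has three phases of $2^m$ rounds each.

1. **Calibration.** If $m$ is a power of two, poll all arms with $q=V$, $\varepsilon=m^{-1/8}$, $L=m^{1/8}$ and $W=2^{m-1}$. Store the outputs, clipped to $[0,1]$, as $\nu$. In every epoch, set
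$$g_k=\max\{(\max_l\nu_l-\nu_k)/2,\ 1/m\}.$$
2. **Audit.** For each $k\ne\hat k$ in parallel, start at depth $u=1$. Repeat the following *test* while its slot fits in the phase.
   - Poll both $\hat k$ and $k$ with $q=\min\{V,\lceil384us\rceil\}$, $\varepsilon=g_k/8$, $L=8u$ and $W=2^{m-u-3}$.
   - The test *rings* if the output for $\hat k$ minus the output for $k$ is below $g_k/2$. In that case, increase $u$ by one.
   - If $u>\lceil\ln m\rceil$, raise an alarm and end this audit.
3. **Election.** If an alarm was raised, poll all arms with $q=V$, $\varepsilon=1/m$, $L=m$ and $W=2^{m-1}$. The arm with the largest output becomes the leader.

Every window has at least $2^m/(16m)$ rounds, and every poll has $n=O(m^3)$. We can therefore fix a power of two $m_0\ge2$, depending only on $K$ and $V$, from which on all windows have at least $V$ rounds and the rates sum to at most one.

**Theorem 1.** *Suppose the optimal arm is unique. Under every attack with budget $C$, Algorithm 1 gives each normal agent*
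$$R_i(T)=O\Big(\frac Cs+\sum_{\Delta_k>0}\frac{1+s\kappa(\alpha+\Delta_k)}{V\Delta_k}\ln T+K\ln^{3/8}T\Big)+O_*(1).$$

On regular instances, the coefficient of $H\ln T$ is $O\big((1+\alpha^2s\ln(2/\alpha))/V\big)$. The next theorem matches it up to the factor $\ln(2/\alpha)$.

**Theorem 2.** *Let $s\ge1$ and $G=\lceil\log_2(256V)\rceil$. Take any Bernoulli instance with a unique optimal arm, means in $[1/4,2/3]$, and gaps at most $\alpha/(384G^2)$. The attack-free run of every $s$-resilient algorithm satisfies*
$$\liminf_{T\to\infty}\frac1V\sum_{i=1}^V\frac{R_i(T)}{\ln T}=\Omega\Big(\frac{1+\alpha^2s}{V}H\Big).$$

Say that an algorithm has *speedup* $v$ if $R_i(T)\le(C+H\ln T)/v+o(\ln T)$ on every regular instance, with a remainder that is uniform over attacks and budgets.

**Corollary 1.** *The optimal speedup $v^*$ satisfies*
$$\Omega\Big(\min\Big\{V,\frac{\sqrt V}{\alpha\sqrt{\ln(2/\alpha)}}\Big\}\Big)\le v^*\le O\Big(\min\Big\{V,\frac{\sqrt V}{\alpha}\Big\}\Big).$$
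*For constant $\alpha$, it is $\Theta(\sqrt V)$.*

**Remark 1.** Neither attack causes this loss alone. If $B=\emptyset$, run Algorithm 1 with $\alpha=1/(4V^2)$ and $s=V$. If $C=0$, run it with $s=\min\{V,1/\alpha\}$. In each case Theorem 1 gives speedup $\Omega(V)$.

**Remark 2.** Hu, Wang and Chen ask whether their $\ln^2T/V$ can be reduced to $\ln T/V$. For constant $\alpha$, Theorem 2 rules this out for every algorithm that keeps $O(C/V)$ while Byzantine agents are present. The Byzantine agents in its proof only run the prescribed algorithm on invented rewards, so signatures or a trusted server would not help.

### 4.3 Minimax Regret

The term $O_*(1)$ in Theorem 1 can be exponential in $1/\Delta$. We now give a finite-time result with no such remainder. Let
$$\rho_*=1+\sqrt{KT/V}+\alpha\sqrt T.$$

**Algorithm 2 (Nested Committees).** The inputs are $T$ and a target $\rho\ge\rho_*$. We may assume $\rho\le T$, since otherwise any play meets the bound below. Put
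$$L=\ln(5KT^3),\qquad \varepsilon_u=2^{-u},\qquad q_u=\min\Big\{V,\Big\lceil\frac{48L+V\rho\varepsilon_u/K}{\alpha^2}\Big\rceil\Big\}.$$
Let $\Lambda$ be a sufficiently large absolute constant times $L\ln(2/\alpha)$. Epoch $m=0,1,\dots$ has $\ell_m=2^m\lceil2\Lambda\rho\rceil$ rounds. During it, agent $i$ holds nonempty sets $[K]=A^m_{i,0}\supseteq\dots\supseteq A^m_{i,m}$.

1. For each level $u\le m$, poll every arm over the whole epoch, with size $q_u$, accuracy $\varepsilon_u/16$ and confidence $L$. The $K$ committees of a level are consecutive blocks, with wrap-around, of a public random ordering of the agents.
2. If $k\notin A^m_{i,u}$, agent $i$ skips its pulls for the level-$u$ poll of $k$ and reports zero. In all unused rounds it pulls an arm of $A^m_{i,m}$.
3. Reports are broadcast once, at the end of the epoch. Agent $i$ computes the outputs $\hat\mu_{u,k}$ from the reports it received. For $u=0,\dots,m$ it sets
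$$A^{m+1}_{i,u+1}=\Big\{k\in A^{m+1}_{i,u}:\hat\mu_{u,k}\ge\max_{l\in A^{m+1}_{i,u}}\hat\mu_{u,l}-\varepsilon_u/4\Big\}.$$

This algorithm needs no agreement protocol and uses $O(V\ln T)$ broadcasts.

**Theorem 3.** *Let $T\ge K^2$, $\rho\ge\rho_*$ and $0\le C\le VT$.*

*(a) Without knowing $C$, Algorithm 2 gives each normal agent*
$$R_i(T)=\tilde O\Big(\rho+\frac CV+\alpha\sqrt{\frac{KCT}{V\rho}}\Big).$$

*(b) Suppose an algorithm has attack-free individual regret at most $\rho$ on all instances. Then some instance and some attack with budget $C$ give a normal agent*
$$R_i(T)=\Omega\Big(\rho_*+\frac CV+\alpha\sqrt{\frac{KCT}{V\rho}}\Big).$$

**Corollary 2.** *For $T\ge K^2$ and known $C\le VT$, the minimax individual regret is*
$$\tilde\Theta\big(\rho_*+C/V+(\alpha^2KCT/V)^{1/3}\big).$$

**Remark 3.** Take $V=K$, $\alpha=1/4$ and $C=V\sqrt T$. The minimax regret under either attack alone is $\tilde O(\sqrt T)$, as one sees by setting $C=0$ or $\alpha=1/(4V)$. Under both it is $\tilde\Theta(K^{1/3}\sqrt T)$.

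## 5 Conclusion

Resisting Byzantine agents favors concentrating the samples of an arm in a few agents, while resisting corruption favors spreading them over many. We determined the cost of this conflict, which reduces the speedup from $V$ to $\sqrt V$. Our upper bounds use a complete graph, public randomness and $\alpha<1/3$. Relaxing these assumptions, and removing the factor $\ln(2/\alpha)$, remain open.

## Appendix A: Auxiliary Lemmas

**Lemma 1.** *Conditionally on the history before its window, a poll fails with probability at most $5e^{-L}$.*

*Proof.* If $q=V$, the committee has at most $f$ Byzantine members. Otherwise, by the Chernoff bound for sampling without replacement, this holds except with probability $e^{-\alpha q/48}\le e^{-L}$. Fix such a committee, and let $S$ be its set of normal members.

Let $p=n/W$, and let $Z_{j,t}$ indicate that $j$ selects this poll in round $t$. We omit the arm from the reward notation. The report of $j\in S$ is $\mu_k+\xi_j+c_j$, where
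$$n\xi_j=\sum_t\big[(Z_{j,t}-p)\tilde r_{j,t}+p(r_{j,t}-\mu_k)\big],\qquad c_j=\frac1W\sum_t(\tilde r_{j,t}-r_{j,t}).$$
Thus $\sum_j|c_j|\le C'/W$.

Fix $J\subseteq S$ with $|J|\le b$, and let $|\theta|\le1$. In each round, first average over the $Z_{j,t}$, which are drawn after the corruption, and then over the clean rewards. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ bounds each of the two averages by $e^{\theta^2pb}$. Hence $\mathbb E\exp(\theta n\sum_{j\in J}\xi_j)\le e^{2\theta^2nb}$. Taking $\theta=\pm x/(x+4b)$ gives
$$\Pr\Big[\Big|\sum_{j\in J}\xi_j\Big|>x\Big]\le2\exp\Big(-\frac{nx^2}{2x+8b}\Big).$$

Set $x=\varepsilon q/12$ and use (1).

- For $J=S$ and $b=q$, the exponent has magnitude at least $n\varepsilon^2q/1200\ge L$.
- For $b=5\alpha q/2$, it has magnitude at least $n\varepsilon^2q/(2880(\alpha+\varepsilon))\ge5\kappa q/2+L$. There are at most $(eq/b)^b\le e^{5\kappa q/2}$ sets of size at most $b$.

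So, except with probability $4e^{-L}$, we have $|\sum_{j\in J}\xi_j|\le x$ for $J=S$ and for all $J$ with $|J|\le2f$.

The $(f+a)$-th largest report is at most the $a$-th largest normal report. The output is therefore at most the mean of the $q-2f$ largest normal reports. This mean omits at most $2f$ members of $S$, and $q-2f\ge q/6$. Thus
$$\text{output}-\mu_k\le\frac6q\Big(2x+\frac{C'}W\Big)=\varepsilon+\frac{6C'}{qW}.$$
The other direction is symmetric. ∎

The next lemma constructs the combined attack.

**Lemma 2.** *Fix an algorithm, a Bernoulli instance $\mu$, and an arm $k$ with $\mu_k\in[1/4,3/4]$. Obtain $\mu'$ by raising $\mu_k$ by $\delta>0$. Let $I_1,\dots,I_G\subseteq[T]$ be consecutive intervals that start right after round $t_0\ge0$, and put $W=|I_G|$. Let $\eta_a\ge12\delta$ satisfy $\sum_a\eta_a\le\alpha/8$.*

*Let $\bar n_a$ be the expected number of pulls of $k$ in $I_a$, averaged over the agents, in the attack-free run on $\mu$. If $\bar n_G\le W/6$, then there is an attack on $\mu'$ with budget*
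$$C=8\delta V\Big(t_0+48\delta^2\sum_{a=1}^G\frac{|I_a|\bar n_a}{\eta_a^2}\Big)$$
*under which some normal agent makes at least $W/2$ expected pulls of arms other than $k$.*

*Proof.* **Exposure.** Represent an agent's successive observations of $k$ in $I_a$ by a tape $X_1,\dots,X_{|I_a|}$, and define the likelihood ratio
$$M_n=\prod_{l\le n}\Big(1+\frac{\delta(X_l-\mu_k)}{\mu_k(1-\mu_k)}\Big).$$
Stop this process when it first reaches $1+\eta_a/2$. An agent that has read its tape to that point is *exposed* for the rest of $I_a$. The stopped value is at most $(1+\eta_a/2)(1+4\delta)\le1+\eta_a$.

In the attack-free run on $\mu$, the stopped process is a martingale in the round index. Each pull of $k$ contributes conditional variance at most $(3/2)^2\cdot16\delta^2/3=12\delta^2$. By Chebyshev's inequality,
$$\mathbb E[\text{number of agents exposed in }I_a]\le48\delta^2V\bar n_a/\eta_a^2.\tag{3}$$

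**The attack on normal agents.** To *degrade* an agent in a round, the adversary changes a reward 1 of arm $k$ to 0 with probability $\delta/\mu'_k$. This lowers the mean to $\mu_k$ at expected cost $\delta$. The adversary degrades all normal agents up to round $t_0$, and afterwards exactly those that are exposed. This rule does not use the current pulls.

**The Byzantine agents.** Let $P$ be the law of one agent's $G$ tapes when all entries have mean $\mu_k$. A normal agent under attack effectively reads tapes with another law $P'$: on each tape, entries have mean $\mu'_k$ until the stopping point and mean $\mu_k$ after it. The density $dP'/dP$ is the product of the stopped values. With $\pi=\alpha/8$, it is at most $e^{\pi}\le1/(1-\pi)$. Hence
$$P=(1-\pi)P'+\pi Q$$
for some probability law $Q$.

Make each agent Byzantine independently with probability $\pi$. A Byzantine agent runs the algorithm on simulated rewards. It draws its tapes from $Q$ and all other rewards from $\mu$.

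After averaging over $B$, the agents' tapes are independent with law $P$. So up to the end of $I_G$, the transcript, including the simulated pulls, has exactly the law of the attack-free run on $\mu$.

**Meeting the constraints.** By (3), the expected corruption is at most $C/8$. Also $\mathbb E|B|=\alpha V/8$. By Markov's inequality, the event $E$ that the corruption is at most $C$ and $|B|\le\alpha V$ has probability at least $3/4$. Let the adversary stop for good before it would exceed $C$. This changes nothing on $E$.

Let $N_j$ count the pulls of agent $j$ in $I_G$ of arms other than $k$. Then
$$\mathbb E\Big[\mathbf 1_E\sum_{j\notin B}N_j\Big]\ge V(W-\bar n_G)-\frac{VW}4-\frac{\alpha VW}8\ge\frac{VW}2.$$
Therefore some fixed $B$ with $|B|\le\alpha V$ and some $j\notin B$ satisfy $\mathbb E[N_j\mid B]\ge W/2$. ∎

## Appendix B: Logarithmic Regret

### B.1 Proof of Theorem 1

Let the last epoch run to its end without further corruption. Its index is at most $\max\{m_0,\log_2T\}$. Let $C_m$ be the corruption in epoch $m$, let $d_m$ be the gap of that epoch's leader, and put $x_m=2^m\mathbb Ed_m$.

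A test *fails* if one of its two polls fails. An audit has at most $2^{u+2}$ tests of depth $u$. Conditionally on the history before the audit,
$$\Pr[\text{some depth-}u\text{ test of this audit fails}]\le2^{u+2}\cdot10e^{-8u}\le40e^{-7u}.\tag{4}$$
These bounds sum to less than $1/8$.

**Regret of the leader.** Let $m\ge4/\Delta$. Suppose an election is held and none of its polls fails. By (2), $d_{m+1}\le2/m+24C_m/(V2^m)$. Since $d_{m+1}$ is zero or at least $\Delta$, and $s\le V$,
$$d_{m+1}\le\frac{48C_m}{s2^m}.\tag{5}$$

Suppose instead that no election is held, that $d_m>0$, and that no test in the audit of $k^*$ fails. In that audit, the ringing slots take at most $\sum_{u\ge1}2^{m-u-2}=2^m/4$ rounds, and fewer than $2^m/8$ rounds are left unused. The windows of the silent tests therefore cover at least $2^m/4$ rounds. Since $q\ge s$, inequality (2) shows that each silent test satisfies
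$$\frac{g_{k^*}}2\le-d_m+\frac{g_{k^*}}4+\frac{12C'}{sW}.$$
Thus $C'\ge sWd_m/12$. Summing over these disjoint windows and using $d_{m+1}=d_m$ gives (5) again. This argument does not need $g_{k^*}$ to be accurate.

Accounting for the failure events, we obtain
$$x_{m+1}\le\frac{x_m}4+\frac{96\,\mathbb EC_m}s+10K(2/e)^m.$$
Hence $\sum_mx_m\le128C/s+O_*(1)$. The pulls made outside polls cost at most $3\sum_mx_m$.

**Regret of the polls.** All calibrations together cost $O(K\ln^{3/8}T)+O_*(1)$. Given any history, the audits and election of epoch $m$ use $O(Km^3)$ expected pulls per agent. Indeed, a depth-$u$ poll has $n=O(um^2)$, and $\sum_{u\le\lceil\ln m\rceil}u2^u=O(m)$.

Let $m_1\ge m_0$ be the least index such that all $m\ge m_1$ satisfy
$$m^{-1/8}\le\Delta/8\qquad\text{and}\qquad96mC/2^m\le\Delta/8.$$
Then $m_1=O(\ln(2+C))+O_*(1)$. So the audits and elections of epochs $m\le2m_1$ cost $O(Km_1^4)\le C/s+O_*(1)$. From epoch $m_1$ on, the corruption term in (2) is at most $\Delta/8$.

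For $m>2m_1$, the latest calibration took place after epoch $m/2$. We split the cost of the audits and election into three cases.

**Case 1: the leader is suboptimal.** This has probability at most $\mathbb Ed_m/\Delta$. Its cost $O(Km^3)\mathbb Ed_m/\Delta$ is at most $x_m$ once $m$ exceeds a threshold $O_*(1)$. The total is $O(C/s)+O_*(1)$.

**Case 2: a poll of the latest calibration failed.** This has probability at most $5K\exp(-(m/2)^{1/8})$. The total is $O_*(1)$.

**Case 3: neither holds.** Now $\|\nu-\mu\|_\infty\le\Delta/4$, so $g_k\in[\Delta_k/4,\Delta_k]$ for $k\ne k^*$. A test of $k$ that does not fail measures a difference of at least
$$\Delta_k-g_k/4-\Delta/4\ge g_k/2,$$
and so is silent. By (4), an audit passes depth $u$ with probability at most $40e^{-7u}$. An election therefore has probability at most $40Km^{-7}$, and elections cost $O_*(1)$ in total.

Polling the leader costs nothing in this case. A depth-$u$ test makes a given normal agent pull $k$ an expected $qn/V$ times. By (1), its expected number of audit pulls of $k$ is at most
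$$\sum_{u\ge1}40e^{-7(u-1)}\,2^{u+2}\cdot O\Big(u\,\frac{1+s\kappa(\alpha+\Delta_k)}{V\Delta_k^2}\Big)=O\Big(\frac{1+s\kappa(\alpha+\Delta_k)}{V\Delta_k^2}\Big).$$
Multiplying by $\Delta_k$ and summing over arms and epochs finishes the proof. ∎

### B.2 Proof of Theorem 2

Fix a suboptimal arm $k$, and obtain $\mu'$ by raising its mean by $\delta=2\Delta_k$. Both instances are regular. Under $\mu'$, every arm other than $k$ has gap at least $\Delta_k$.

Consider the attack-free run on $\mu$, and average pull counts over the agents. Let $n_m$ be the expected number of pulls of $k$ in $J_m=(2^{m-1},2^m]$, and let $\bar n$ be the expected number in all $T$ rounds.

Let $T$ be large, let $T^{2/3}\le2^m\le T$, and put $W=2^{m-1}$. We claim that
$$S_m:=\sum_{a=0}^{G-1}2^{-a}(a+1)^4\,n_{m-a}\ge\frac{2^{-22}\alpha^2s}{V\Delta_k^2}.\tag{6}$$

If $n_m>W/6$, this holds for large $T$. Otherwise, apply Lemma 2 to the intervals $J_{m-G+1},\dots,J_m$, with $t_0=2^{m-G}$. Give $J_{m-a}$ the threshold $\alpha/(16(a+1)^2)$. These thresholds sum to at most $\alpha/8$, and each is at least $12\delta$ by the assumption on the gaps. Since $2^G\ge256V$, the budget satisfies
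$$C\le\Delta_kW\Big(\frac18+\frac{2^{20}V\Delta_k^2S_m}{\alpha^2}\Big).$$
Resilience on $\mu'$ gives $\Delta_kW/2\le C/s+b\sqrt T$. For large $T$ we have $b\sqrt T\le\Delta_kW/8$. Since $s\ge1$, (6) follows.

There are at least $\frac13\log_2T-1$ admissible values of $m$, and $\sum_{a\ge0}2^{-a}(a+1)^4=300$. Summing (6) over $m$ gives
$$\bar n=\Omega\Big(\frac{\alpha^2s\ln T}{V\Delta_k^2}\Big).$$

The remaining term follows from the usual change of measure. The divergence between the attack-free runs on $\mu$ and $\mu'$ is $\mathrm{KL}=V\bar n\,\mathrm{kl}(\mu_k,\mu'_k)\le22V\bar n\Delta_k^2$. Let $F$ be the event that $k$ receives more than half of all pulls. Resilience gives $\Pr_\mu[F]+\Pr_{\mu'}[F^c]=O(T^{-1/2})$, with a constant that depends on the instances. By the Bretagnolle–Huber inequality, this sum is at least $\frac12e^{-\mathrm{KL}}$. Hence $\bar n=\Omega(\ln T/(V\Delta_k^2))$ for large $T$.

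Combine the two bounds, multiply by $\Delta_k$, and sum over $k$. ∎

### B.3 Proof of Corollary 1

An algorithm with speedup $v\ge1$ is $v$-resilient. Theorem 2 then gives $1/v=\Omega((1+\alpha^2v)/V)$, which is the upper bound.

For the lower bound, use Theorem 1 with $s=\min\{V,\sqrt{V/(\alpha\kappa)}\}$. This value is admissible because $\kappa<1$, and it satisfies $(1+2s\alpha\kappa)/V\le3/s$. ∎

## Appendix C: Minimax Regret

### C.1 Proof of Theorem 3(a)

**Load.** Every epoch $m$ that starts has $\varepsilon_m\ge\rho/T$, since either $m=0$ or $\ell_{m-1}\le T$. For $u\le m$, the definition of $\rho_*$ and the assumption $T\ge K^2$ therefore give
$$\alpha^2/\varepsilon_u\le\rho,\qquad K/(V\varepsilon_u)\le\rho,\qquad\alpha K\le\rho.$$
Let $n_u$ be the value of (1) at level $u$. Then
$$\varepsilon_un_u=O\Big(\ln(2/\alpha)\Big(\frac{\alpha^2}{\varepsilon_u}+\alpha\Big)+\frac L{q_u\varepsilon_u}\Big).$$
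An agent belongs to at most $1+Kq_u/V$ committees of this level. Using $L/q_u\le\alpha^2+L/V$, $q_u\le V$ and $q_u\alpha^2\le49L+V\rho\varepsilon_u/K$, we get
$$(1+Kq_u/V)\,n_u\le\Lambda\rho/\varepsilon_u.\tag{7}$$
These loads sum to at most $\ell_m$ over $u\le m$, so the polls fit in the epoch.

**Accuracy.** Each committee is marginally uniform. Apply Lemma 1 to the full reports $\frac1n\sum_tZ_{j,t}\tilde r_{j,t}(k)$, which are defined even when the pulls are skipped. There are at most $KT^2$ polls, so none fails, except with probability $1/T$. The exceptional event adds at most 1 to the regret, and we now exclude it.

Replacing a full report by zero can only lower the output. Hence the upper estimate in (2) always holds. The lower estimate holds whenever no normal member skips the poll.

Let $h\ge0$ be the least integer such that
$$D:=\ell_h\ge\max\Big\{\frac{96C}V,\ \alpha\sqrt{\frac{96KCT}{V\rho}}\Big\}.$$
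Consider a completed epoch $m\ge h$ and a level $u\le m-h$. We have $\varepsilon_u\ell_m\ge D$, and hence $\varepsilon_u\ge D/T$. It follows that
$$q_u\ge\min\Big\{V,\frac{V\rho D}{\alpha^2KT}\Big\}\ge\frac{96C}D.$$
The right side of (2) is then at most $\varepsilon_u/16+D/(16\ell_m)\le\varepsilon_u/8$.

**Invariant.** We claim that, for all $m\ge h$, all $u\le m-h$ and all normal $i$,
$$k^*\in A^m_{i,u}\subseteq\{k:\Delta_k\le\varepsilon_u\}.\tag{8}$$
This is trivial for $u=0$, and so for $m=h$. Suppose it holds in a completed epoch $m$. No normal agent skips $k^*$ at a level $u\le m-h$. At these levels, every normal agent therefore obtains
$$\hat\mu_{u,k^*}\ge\mu_{k^*}-\varepsilon_u/8\qquad\text{and}\qquad\hat\mu_{u,k}\le\mu_k+\varepsilon_u/8\ \text{ for all }k.$$
By induction on $u$, the set $A^{m+1}_{i,u+1}$ contains $k^*$, and all its arms have gap at most $\varepsilon_u/2$. This proves (8) for $m+1$.

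**Regret.** The epochs before $h$ last at most $D$ rounds in total. In an epoch $m\ge h$, the pulls inside $A^m_{i,m-h}$ cost at most $\varepsilon_{m-h}\ell_m=D$. Every other pull belongs to a poll of level $u<m-h$. By (7) and (8), each such level costs at most $\Lambda\rho$ in expectation. Hence $R_i(T)=O(D\ln T+\Lambda\rho\ln^2T)$, and the minimality of $h$ gives the stated bound. ∎

### C.2 Proof of Theorem 3(b)

Let $\mathcal R$ be the algorithm's worst-case individual regret under budget $C$. Let $\rho_0\le\min\{\rho,\mathcal R\}$ be its worst-case attack-free individual regret. The first three bounds below are standard and are included for completeness.

**The term $\sqrt{KT/V}$.** A single player with $VT$ pulls can simulate the attack-free team. For $N\ge K$ pulls, every player has regret $\Omega(\sqrt{KN})$ on some Bernoulli instance (Auer et al. 2002). Divide by $V$.

**The term $1+C/V$.** Let either arm 1 or arm 2 always pay 1, and let all other arms pay 0. The adversary erases all rewards for $\lfloor C/V\rfloor$ rounds. In one of the two instances, the regret is at least $\frac12\min\{T,\lfloor C/V\rfloor+1\}$.

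**The term $\alpha\sqrt T$.** Let $\mu_1=1/2$ and $\mu_2=1/2\pm\delta$, where $\delta=\alpha/(32\sqrt T)$, and let the other means be 0. By Pinsker's inequality, the laws $P_\pm$ of $T$ draws of arm 2 have total variation distance $\tau\le\alpha/8$. With $\pi=\tau/(1+\tau)$, there are laws $Q_\pm$ such that
$$\frac{\max\{P_+,P_-\}}{1+\tau}=(1-\pi)P_\pm+\pi Q_\pm.$$
Make each agent Byzantine with probability $\pi$, and let it run the algorithm on a tape from $Q_\pm$. The two transcripts then have the same law. In one instance, at least $VT/2$ expected pulls are suboptimal. Discarding the Byzantine agents and the event $|B|>\alpha V$ removes at most $VT/24+VT/8$ of them. Thus $\mathcal R\ge\delta T/3$.

**The interaction term.** Assume $C>0$, and put
$$X=\alpha\sqrt{\frac{KCT}{V\rho}},\qquad\gamma=\min\Big\{\frac\alpha{192},\ \frac{X}{2^{10}T}\Big\}.$$
If $\gamma T<6\rho_0$, then $\mathcal R>\gamma T/6$.

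Otherwise, take the Bernoulli instance with $\mu_1=1/2+\gamma$ and all other means $1/2$. In its attack-free run, some arm $k\ne1$ has an average expected pull count
$$\bar n\le\frac{\rho_0}{(K-1)\gamma}\le\min\Big\{\frac T6,\frac{2\rho}{K\gamma}\Big\}.$$
Apply Lemma 2 with the single interval $[T]$, $t_0=0$, $\delta=2\gamma$ and $\eta_1=\alpha/8$. The budget it requires is at most $2^{19}\gamma^2TV\rho/(\alpha^2K)\le C$. Under $\mu'$, every arm other than $k$ has gap at least $\gamma$, so $\mathcal R\ge\gamma T/2$.

In both cases, $\mathcal R=\Omega(\min\{\alpha T,X\})$. Since $\rho\ge\alpha K$, we have $X^2\le\alpha T\cdot C/V$. So either $X\le\alpha T$ or $X\le C/V$, and in each case $\mathcal R=\Omega(X)$. ∎

### C.3 Proof of Corollary 2

For the upper bound, use Theorem 3(a) with $\rho=\rho_*+(\alpha^2KCT/V)^{1/3}$.

For the lower bound, let $\mathcal R$ be the worst-case regret of any algorithm under budget $C$, and apply Theorem 3(b) with $\rho=\mathcal R+\rho_*$. It gives $\mathcal R=\Omega(\rho_*+C/V)$, so $\rho=O(\mathcal R)$. Its last term then gives $\mathcal R^3=\Omega(\alpha^2KCT/V)$. ∎
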